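# The Exact Price of Propensity Independence in Ranking from Self-Selected Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Saito and Nomura asked for a propensity-independent theory of additive ranking metrics. We determine how strong such a theory can be under *self-selection*, where each user reports each of $K$ star values with her own unknown positive probability and the ratings are arbitrary. The answer is a constant $\kappa(g)$ that depends only on the gains $g$ of the metric. Given enough data, a randomized adversarial learner attains a $1/\kappa(g)$ fraction of the value of the best ranker in any class, up to a small additive error. It uses neither propensities nor missing-completely-at-random (MCAR) data. It may combine several rankers from the class, and we do not claim that it is computationally efficient. For sparse feedback and lists covering at most a $1/K$ fraction of the items, no learner guarantees a better fraction, even with a number of MCAR ratings sublinear in the number of users. We prove that $\kappa(g)\le\lceil K/2\rceil$ and that this is sharp over gains. The constant equals $\min(z,K-z)$ when the ratings above $z$ count as relevant, and it is $\Theta(K/\log K)$ for linear gains.

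## 1 Introduction

Recommenders are trained on the ratings that users choose to give, and that choice depends on the rating [Marlin and Zemel, 2009]. Inverse propensity scoring (IPS) removes the resulting bias, but rating-dependent propensities are usually estimated from an MCAR sample [Schnabel et al., 2016]. Saito and Nomura [2022] call this circularity the *propensity contradiction*. To avoid it, they bound the rating prediction loss by the naive loss plus an adversarial discrepancy. Their proof substitutes the true rating matrix for the adversary, so it applies when that matrix lies in the hypothesis class.

**Open Problem: Ranking without Propensities.** Their conclusion asks for a corresponding theory of additive ranking metrics. One case is understood: if a user reports all her relevant items with the same probability, her propensities are not needed [Steck, 2010; Lim et al., 2015]. That argument fails once four-star and five-star ratings both count and are reported at different rates. The data may then fail to reveal which of two rankers is better. To our knowledge, the best possible guarantee in this situation was unknown.

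**Contributions.** We solve the problem for self-selection, with guarantees measured against the best ranker in a class.

- We give a learner whose approximation factor $\kappa(g)$ does not depend on the propensities, the ratings or the class. Small propensities affect only the amount of data it needs (Theorem 1).
- We prove a lower bound with the same constant for every gain vector. The two bounds match for matrix factorization (MF) with long truncated lists (Theorem 2).
- We compute $\kappa(g)$ exactly for binarized relevance and in the worst case, and within an absolute constant factor for every $g$ (Theorem 3). On a five-star scale, one third of the optimum is always attainable. With four and five stars relevant, the optimal fraction is one half.
- We show that no constant factor is possible for squared error, or for ranking in general once unknown item popularity is added (Proposition 4).

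## 2 Preliminaries

There are $m$ users, $n$ items and an arbitrary deterministic rating matrix $R\in[K]^{m\times n}$, where $K\ge2$. An additive metric is given by gains $0\le g_1\le\dots\le g_K=1$ and position weights $\lambda_1\ge\dots\ge\lambda_n\ge0$ that sum to one. We set $g_0=0$.

A *ranker* $h$ orders the items for each user. We write $h_{u,i}=\lambda_{\mathrm{rank}(u,i)}$ and define its ideal value by
$$V(h)=\frac1m\sum_u V_u(h),\qquad V_u(h)=\sum_i h_{u,i}\,g_{R_{u,i}}.$$
Up to scaling, this covers precision and discounted cumulative gain (DCG) at any cutoff.

The rating $R_{u,i}$ is revealed when $O_{u,i}=1$. Under **self-selection**, the $O_{u,i}$ are independent Bernoulli variables with means
$$P_{u,i}=\pi_u(R_{u,i})\ge p>0 .$$
The learner knows neither $p$ nor any of the $mK$ numbers $\pi_u(r)$.

Every class $\mathcal H$ of rankers is finite. Let $\mathcal H_d$ consist of the rankers that sort a score matrix of rank at most $d$, breaking ties by item index. Any $N$ quadratic polynomials in $k\le N$ variables realize at most $(O(N/k))^k$ sign patterns [Warren, 1968; Pollack and Roy, 1993]. Applying this to score differences gives $\ln|\mathcal H_d|=O(d(m+n)\ln n)$.

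### 2.1 Existing Methods

Define the observable *star profile* $\hat x_u(h)\in\mathbb R_+^K$ and a payoff $v$ by
$$\hat x_u(h)_r=\sum_i h_{u,i}O_{u,i}\mathbf 1\{R_{u,i}=r\},\qquad v(w,x)=\sum_{r=1}^K g_rw_rx_r .$$

**Naive Estimator.** The observed gain is $v(\mathbf 1,\hat x_u(h))$. In expectation it replaces $g_r$ by $g_r\pi_u(r)$, so it optimizes a distorted metric.

**IPS Estimator.** Let $w_u^*=(1/\pi_u(r))_{r\in[K]}$. Then $v(w_u^*,\hat x_u(h))$ is unbiased for $V_u(h)$, but $w_u^*$ is unknown.

**Shadow Variable Equations.** Every fixed ranker satisfies $\mathbb E\langle w_u^*,\hat x_u(h)\rangle=1$. Such equations identify the weights under a full-rank condition [d'Haultfœuille, 2010]. Without it, they confine the weights to a polyhedron [Chen et al., 2026]. We assume no rank condition and bound the harm that the remaining ambiguity can do.

## 3 Proposed Framework and Algorithm

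### 3.1 Theoretical Bounds

**Definition 1 (Price of Propensity Independence).** A *system* consists of finite nonempty families $(w_j)_{j\in J}$ and $(x_a)_{a\in A}$ in $\mathbb R_+^K$. It is *$\delta$-exact* if $|\langle w_j,x_a\rangle-1|\le\delta$ for all $j,a$, and *exact* if this holds with $\delta=0$. For weights $\nu\in\mathbb R_+^J$, let
$$U=\sum_j\nu_j\max_a v(w_j,x_a),\qquad D=\max_a\sum_j\nu_jv(w_j,x_a).$$
The price $\kappa(g)$ is the supremum of $U/D$ over all exact systems and weights with $D>0$.

The *actions* $x_a$ represent star profiles, and the *types* $w_j$ represent inverse propensities consistent with them. A learner who knows the type earns $U$, and one who does not earns $D$. Note that $D=0$ implies $U=0$. Theorem 3 below shows that $1\le\kappa(g)\le\lceil K/2\rceil$.

**Theorem 1 (Propensity-Independent Ranking Bound).** There is an absolute constant $c_0$ with the following property. Let $\kappa(g)\le C\le K$ and $\varepsilon,\alpha\in(0,1)$. Assume self-selection and
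$$\frac p{\lambda_1}\ge c_0\,\frac{K^{14}}{\varepsilon^{6}}\left(1+\frac{\ln(|\mathcal H|/\alpha)}m\right).\tag{1}$$
Then, with probability at least $1-\alpha$ over $O$, the output $\hat h$ of Algorithm 1 satisfies
$$\max_{h\in\mathcal H}V(h)\le C\,\mathbb E\,V(\hat h)+\varepsilon ,$$
where the expectation is over the algorithm's own randomness.

Consider $\mathcal H_d$ with $m\ge n$, fixed $K,\varepsilon,\alpha$, and precision at a cutoff proportional to $n$. Condition (1) then asks only that $pn$ be a large multiple of $d\ln n$. It does not hold for very short lists.

If all users are known to share one function $\pi$, the whole matrix can be treated as a single user with weights $h_{u,i}/m$. The same proof then gives $\hat h\in\mathcal H$ under the condition $mp/\lambda_1\ge c_0K^{14}\varepsilon^{-6}(1+\ln(|\mathcal H|/\alpha))$.

**Theorem 2 (Matching Lower Bound).** For every $g$ and $0<C<\kappa(g)$, there are $\varepsilon_0>0$ and $\Gamma\ge1$ with the following property. Suppose that $K$ divides $n$, that the position weights vanish beyond rank $n/K$, and that
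$$0<p\le\frac{\varepsilon_0}{\Gamma n\lambda_1}.$$
Consider any randomized learner that also receives up to $\varepsilon_0m$ ratings at uniformly random positions. There are ratings $R$ and increasing functions $\pi_u:[K]\to[p,\Gamma p]$ for which
$$\max_{h\in\mathcal H_K}V(h)\ge C\,\mathbb E\,V(\hat h)+\varepsilon_0 .$$
The expectation is over the data and the learner. If no extra ratings are supplied, all the $\pi_u$ can be taken equal.

The two theorems have a common regime. Fix $d\ge K$, let $m\ge n\to\infty$, and use flat or logarithmic discounts with a cutoff between $n^{0.51}$ and $n/K$. At the largest $p$ allowed by Theorem 2, the ratio $p/\lambda_1$ grows polynomially in $n$. Theorem 1 therefore gives the factor $\kappa(g)$ against $\mathcal H_d$ with vanishing additive error, while Theorem 2 rules out the smaller factor $C$.

### 3.2 Algorithm

Like the method of Saito and Nomura, the algorithm plays against an adversary. Our adversary proposes propensities as well as a competing ranker.

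A *plan* consists of auditors $f_1,\dots,f_T\in\mathcal H$, candidates $h_1,\dots,h_T\in\mathcal H$ and an assignment $\sigma:[m]\to[T]$. It gives user $u$ her list under $h_{\sigma(u)}$. If $\mathcal H=\mathcal H_d$, the resulting ranker lies in $\mathcal H_{Td}$.

A *challenge* consists of a ranker $h\in\mathcal H$ and vectors $w_1,\dots,w_m\in\mathbb R_+^K$. The auditors test these vectors through the discrepancy
$$\psi_u(w)=\max_{t\le T}|\langle w,\hat x_u(f_t)\rangle-1| .$$
With $\bar v=\min(1,v)$, the loss of the plan against the challenge is
$$\mathcal L=\frac1m\sum_u\mathbf 1\{\psi_u(w_u)\le\tau\}\Big[\bar v\big(w_u,\hat x_u(h)\big)-C\,\bar v\big(w_u,\hat x_u(h_{\sigma(u)})\big)\Big].\tag{2}$$

> **Algorithm 1: Selection Adversarial Ranking**
>
> **Input:** observed ratings, the metric, $\mathcal H$, $C$ and $\varepsilon$.
>
> 1. Set $T=\lceil 8K/\varepsilon\rceil$, $\eta=\varepsilon/(200K)$ and $\tau=\eta^2/(K^2(K+1)^2)$.
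> 2. Find a distribution over plans that minimizes the supremum, over challenges, of the expected loss (2).
> 3. Draw a plan from this distribution and output its ranker.

The minimum exists because the objective is lower semicontinuous on a simplex.

## 4 Results and Discussion

***RQ1. How large is the price?*** Define
$$S_N=\sum_{r=1}^N\frac{g_r-g_{r-1}}r,\qquad N^*=\min\{N\in[K]:g_{K-N}\le NS_N\}.$$

**Theorem 3 (Values of the Price).**

(a) Every $g$ satisfies $1\le\kappa(g)\le\lceil K/2\rceil$, and $\sup_g\kappa(g)=\lceil K/2\rceil$.

(b) If $g_r=\mathbf 1\{r>z\}$ with $1\le z<K$, then $\kappa(g)=\min(z,K-z)$.

(c) The DCG gains $g_r\propto2^{r-1}$ satisfy $\kappa(g)\ge K/2-O(\log K)$.

(d) Every $g$ satisfies $N^*/9\le\kappa(g)\le3N^*$. In particular, linear gains $g_r\propto r$ have $\kappa(g)=\Theta(K/\log K)$.

The case $z=K-1$ of (b) corresponds to the known setting with one relevant level. For five stars we obtain the following values. The DCG lower bound comes from the example below.

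| Metric | Price |
|---|---|
| Only five stars relevant | $1$ |
| At least four stars relevant | $2$ |
| At least three stars relevant | $2$ |
| At least two stars relevant | $1$ |
| DCG gains | between $29/15$ and $3$ |
| Supremum over all gains | $3$ |

***RQ2. What does a hard instance look like?*** Take three user types (rows) and three genres (columns), with typical ratings
$$\begin{pmatrix}5&2&3\\1&4&3\\1&2&3\end{pmatrix}.$$
Each type occasionally holds an atypical opinion and is much more likely to report it. The reporting rates can be chosen so that all three types produce identically distributed data, although each prefers a different genre. With gains $2^{r-1}$ and weights $\nu=(3,5,7)$, this table has $U/D=116/60=29/15$.

***RQ3. Does a constant factor survive in neighboring problems?*** It fails in the two nearest ones.

**Proposition 4.** For every $C\ge1$ there are $p>0$ and an integer $N$ such that the following hold for every $m$, every multiple $n$ of $N$, and every learner without MCAR data. All propensities below are at least $p$.

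(a) On some self-selection instance with $K=2$, the expected mean squared error is at least $C$ times that of the best constant prediction, plus $1/16$.

(b) Let $g=(0,0,1)$ and use precision at cutoff $n/N$. On some instance with $P_{u,i}=\phi_i\,\pi(R_{u,i})$, where the item factors $\phi_i$ are also unknown, we have $\max_{h\in\mathcal H_1}V(h)\ge C\,\mathbb E V(\hat h)+1/4$.

## 5 Conclusion

Under self-selection, the propensity contradiction cannot in general be resolved for free. For additive ranking metrics, in the regime where our bounds meet, its cost is exactly the factor $\kappa(g)$. For squared error the factor is unbounded.

Three questions remain. We have not given an efficient solver for (2). The polynomial in (1) is large and has not been optimized. Finally, Theorem 3 does not give a closed form for $\kappa(g)$ in general, including for five-star DCG.

## A Omitted Proofs

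We use the following standard fact about *barycentric spanners* [Awerbuch and Kleinberg, 2004]. Every finite family in $\mathbb R^k$ has a subfamily of at most $k$ vectors that generates every member with coefficients in $[-1,1]$. To see this, choose from the family a maximum-volume basis of its span and apply Cramer's rule.

### A.1 Repairing an Inexact System

Sampling noise makes systems inexact. The next lemma restores exactness and preserves nonnegativity, without any condition number. All vector norms are Euclidean.

**Lemma 1.** Let $0<\eta\le1/10$ and $\delta=\eta^2/(K^2(K+1))$. For every $\delta$-exact system there is an exact system $(w_j'),(x_a')$ with strictly positive entries such that
$$|v(w_j',x_a')-v(w_j,x_a)|\le23\eta\quad\text{for all }j,a.$$
The same bound holds with $\bar v(w_j,x_a)$ in place of $v(w_j,x_a)$.

*Proof.* **Scaling.** For each $r$, nonnegativity gives $(\max_jw_{j,r})(\max_ax_{a,r})\le1+\delta$. If this product is zero, set coordinate $r$ to zero in both families. Otherwise, rescale the coordinate by reciprocal factors so that the two maxima agree. No product $w_{j,r}x_{a,r}$ changes.

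The lifted vectors $\tilde x_a=(1,x_a)$ and $\tilde w_j=(-1,w_j)$ now have norm at most $\sqrt{2K}$, and $|\langle\tilde w_j,\tilde x_a\rangle|\le\delta$.

**Projection.** Let the columns of $X$ be a barycentric spanner of the $\tilde x_a$. Let $\Pi$ project onto the left singular vectors of $X$ whose singular values are at least $\sqrt\delta$. Put $\gamma=\sqrt{(K+1)\delta}=\eta/K$. Then
$$\|(I-\Pi)\tilde x_a\|\le\gamma,\qquad\|\Pi\tilde w_j\|\le\|X^\top\tilde w_j\|/\sqrt\delta\le\gamma .$$
Drop the indices, and write $\Pi\tilde x=(y_0,y)$ and $(I-\Pi)\tilde w=(-z_0,z)$. These vectors are orthogonal, so $\langle z,y\rangle=z_0y_0$. Moreover,
$$|y_0-1|\le\gamma,\qquad\|y-x\|\le\gamma,\qquad\|y\|\le\sqrt{2K},$$
and the same bounds relate $(z_0,z)$ to $w$. Some coordinates may now be as low as $-\gamma$.

**Restoring positivity.** Let $e=\mathbf 1/\sqrt K$, $s=2\eta/\sqrt K$ and $c=\sqrt{1+s^2}$. Apply the hyperbolic rotation
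$$y_0'=cy_0+s\langle e,y\rangle,\qquad y'=y+be,\qquad b=sy_0+(c-1)\langle e,y\rangle ,$$
and apply the same linear map to $(z_0,z)$. The map fixes the component orthogonal to $e$ and sends $\langle e,y\rangle$ to $c\langle e,y\rangle+sy_0$. Since $c^2-s^2=1$, it preserves $\langle z,y\rangle-z_0y_0$. Hence $\langle z',y'\rangle=z_0'y_0'$.

We have $\gamma\le\eta/2$, $|s\langle e,y\rangle|\le3\eta$ and $c-1\le s^2/2\le\eta^2$. It follows that
$$|b-s|\le2\eta s\le s/5,\qquad|y_0'-1|\le4\eta,\qquad\|y'-x\|\le4\eta/\sqrt K .$$
Every coordinate of $y'$ is at least $-\gamma+4s/(5\sqrt K)=3\gamma/5>0$. The same statements hold for $(z_0',z')$. Thus $x'=y'/y_0'$ and $w'=z'/z_0'$ form a strictly positive exact system.

By Cauchy–Schwarz,
$$|v(z',y')-v(w,x)|\le8\sqrt2\,\eta+16\eta^2/K\le13\eta .$$
Exactness gives $v(w',x')\in[0,1]$, so $|v(z',y')-v(w',x')|\le|z_0'y_0'-1|\le10\eta$. Adding these bounds proves the first claim. Clipping $v(w,x)$ at one cannot move it away from $v(w',x')$, which proves the second. ∎

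### A.2 The Value of the Game

**Lemma 2.** For every data set, the minimum in Step 2 of Algorithm 1 is at most $46K\eta+(K+2)/(T+1)\le\varepsilon/2$.

*Proof.* There are finitely many plans. By the finite minimax theorem and compactness of the simplex, it suffices to find, for each finitely supported distribution $\nu$ on challenges, a plan whose $\nu$-average loss meets the bound.

Index the support of $\nu$ by $J$. Draw $2T$ independent challenges from $\nu$. Use the rankers of the first $T$ as auditors and those of the last $T$ as candidates. We choose $\sigma(u)$ separately for each user. Fix $u$, and let $w_j$ and $x_j$ be her weight vector and her star profile under the ranker of challenge $j$.

**Auditors.** Call $j$ *covered* if $(1,x_j)$ is a linear combination of the vectors $(1,\hat x_u(f_t))$ with coefficients of total absolute value at most $K+1$. Among $T+1$ draws, every draw outside a barycentric spanner is covered by the other $T$. By exchangeability,
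$$\mathbb E\,\nu(\text{not covered})\le\frac{K+1}{T+1}.\tag{3}$$
Let $G$ be the set of covered $j$ with $\psi_u(w_j)\le\tau$. For $j,l\in G$, linearity gives
$$|\langle w_j,x_l\rangle-1|\le(K+1)\tau=\delta,$$
with $\delta$ as in Lemma 1.

**Candidates.** Define
$$Y=\sum_{j\in G}\nu_j\bar v(w_j,x_j),\qquad F(l)=\sum_{j\in G}\nu_j\bar v(w_j,x_l)\quad(l\in J).$$
These quantities do not depend on the candidates. Assign to $u$ a candidate $l^*$ that maximizes $F$, and put $Z=\{l\in J:F(l)>F(l^*)\}$. A fresh draw strictly beats all $T$ candidates with probability at most $1/(T+1)$. Hence
$$\mathbb E\,\nu(Z)\le\frac1{T+1}.\tag{4}$$

If $G\setminus Z$ is nonempty, its members index the types and actions of a $\delta$-exact system. Repair this system by Lemma 1 and keep the weights $\nu_j$. The repaired system satisfies
$$U\ge Y-\nu(Z)-23\eta,\qquad D\le F(l^*)+23\eta,\qquad U\le CD .$$
Therefore $Y-CF(l^*)\le\nu(Z)+46K\eta$. This also holds when $G\setminus Z$ is empty, because then $Y\le\nu(Z)$.

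The $\nu$-average of user $u$'s summand in (2) is at most $\nu(\text{not covered})+Y-CF(l^*)$. Take expectations, apply (3) and (4), and average over users. Some realization of the plan then meets the bound. ∎

### A.3 Proof of Theorem 1

Call user $u$ *good for $h$* if
$$|\langle w_u^*,\hat x_u(h)\rangle-1|\le\tau\quad\text{and}\quad|v(w_u^*,\hat x_u(h))-V_u(h)|\le\tau .$$
Each deviation has the form $\sum_ih_{u,i}c_i(O_{u,i}/P_{u,i}-1)$ with fixed $c_i\in[0,1]$. The summands are independent, centered and bounded by $\lambda_1/p$, and their variances sum to at most $\lambda_1/p$. By Bernstein's inequality, $u$ is bad for $h$ with probability at most $4e^{-\xi}$, where $\xi=p\tau^2/(3\lambda_1)$.

Users are independent. A union bound over rankers and sets of users shows that some $h\in\mathcal H$ has at least $\theta m$ bad users with probability at most
$$|\mathcal H|\sum_{k\ge\theta m}\binom mk4^ke^{-\xi k}\le|\mathcal H|\,5^me^{-\xi\theta m}.$$
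Take $\theta=\varepsilon^2/(144K^2)$. Since $\tau$ is of order $\varepsilon^2/K^6$, condition (1) makes this probability at most $\alpha$ for a suitable $c_0$. We work on the complementary event.

Fix $h\in\mathcal H$ and consider the challenge $(h,w_1^*,\dots,w_m^*)$. Take any plan, with ranker $\hat h$. All but a $(2T+1)\theta$ fraction of users are good for $h$, for every auditor and for every candidate. Each such user passes the audit, and her summand in (2) is at least $V_u(h)-CV_u(\hat h)-(C+1)\tau$. Every other summand is at least $-C$, and hence at least $V_u(h)-CV_u(\hat h)-(C+1)$. Using $C+1\le2K$ and $2T+1\le18K/\varepsilon$, we obtain
$$V(h)-CV(\hat h)\le\mathcal L+(C+1)\big(\tau+(2T+1)\theta\big)\le\mathcal L+\varepsilon/2 .$$
Average over the algorithm's distribution on plans and apply Lemma 2. ∎

### A.4 Proof of Theorem 2

**A small positive system.** Choose an exact system and a probability vector $\nu$ with $U>CD$. Consider the set
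$$\Big\{\nu'\ge0:\sum_j\nu_j'w_j=\sum_j\nu_jw_j\Big\}.$$
Taking the inner product with any $x_a$ shows that its elements are probability vectors, so it is a polytope. On it, $D$ is constant and $U$ is linear. Replace $\nu$ by a vertex maximizing $U$. This vertex has at most $K$ nonzero entries.

Keep only the corresponding types and one best action for each. Repeat actions if necessary so that there are exactly $K$. This preserves $U$ and does not increase $D$. By Lemma 1 with small $\eta$, we may also make all entries positive while keeping $U>CD$. Set $\varepsilon_0=(U-CD)/(1+4C)\le1$.

**The instance.** Define $\pi^j(r)=\beta B^r/w_{j,r}$. Choose $B$ so large that every $\pi^j$ is increasing, and choose $\beta$ so that the smallest value is $p$. The largest value is $\bar p=\Gamma p$, where $\Gamma$ depends only on the system and $B$. Since $n\lambda_1\ge K$, we have $\bar p\le\varepsilon_0/2\le1/2$.

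Split the items into $K$ equal blocks, one for each action. Give each user an independent type $j\sim\nu$ and the propensity function $\pi^j$. Independently for each item in block $a$, give her the rating $r$ with probability $w_{j,r}x_{a,r}$. These probabilities sum to one by exactness. For such an item,
$$\Pr(O_{u,i}=1,\ R_{u,i}=r\mid j)=\beta B^rx_{a,r}.\tag{5}$$
The right side does not depend on $j$. The self-selected data are therefore independent of the types.

**The learner.** Reveal the full rows of all users touched by the extra ratings. These users contribute at most $\varepsilon_0$ to $V(\hat h)$.

For every other user, the posterior of the type is still $\nu$. Given type $j$, an unobserved entry in block $a$ equals $r$ with probability at most $w_{j,r}x_{a,r}/(1-\bar p)$. Its posterior mean gain is therefore at most $D/(1-\bar p)\le D+2\varepsilon_0$. Under any ranking, the user's observed entries carry expected total weight at most $\lambda_1n\bar p\le\varepsilon_0$. Altogether, $\mathbb EV(\hat h)\le D+4\varepsilon_0$.

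**The comparator.** For each user, give score one to the best block for her type and score zero to all other items. This score matrix has rank at most $K$. All position weight falls on the chosen block, so the expected value of this ranker is $U$. Averaged over instances,
$$\mathbb E\Big[\max_{h\in\mathcal H_K}V(h)-CV(\hat h)\Big]\ge U-C(D+4\varepsilon_0)=\varepsilon_0 .$$
Some fixed instance attains at least this average. If there are no extra ratings, draw a single type for all users. The data remain independent of it by (5), and the argument is unchanged. ∎

### A.5 Proof of Theorem 3

The upper bounds use a weighted form of an inequality of Fan and Hoffman [1954].

**Lemma 3.** Let $M$ be a nonnegative square matrix of rank at most $\rho$, let $0\le b_j\le M_{jj}$, and let $\nu\ge0$. Suppose that $\bar b=\sum_j\nu_jb_j>0$, and put $\mu_l=\nu_lb_l/\bar b$. Then
$$\sum_{j,l}\nu_j\mu_lM_{jl}\ge\bar b/\rho .$$

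*Proof.* Restrict all indices to the support of $\mu$, which can only decrease the left side. Put $s_j=\sum_l\mu_lM_{jl}>0$. The matrix with entries $\mu_lM_{jl}/s_j$ is stochastic and has rank at most $\rho$. Its eigenvalues lie in the unit disc, so its trace is at most $\rho$. Thus $\sum_j\nu_jb_j^2/s_j\le\rho\bar b$. Cauchy–Schwarz now gives $\bar b^2\le\rho\bar b\sum_j\nu_js_j$. ∎

**Upper bounds.** Fix an exact system and weights $\nu$. Write $v_{ja}=v(w_j,x_a)$, and let $a(j)$ be a best action for type $j$. Lemma 3, applied to $M_{jl}=Q_{j,a(l)}$, shows that every nonnegative $J\times A$ matrix $Q$ satisfies
$$\sum_j\nu_jQ_{j,a(j)}\le\operatorname{rank}(Q)\,\max_a\sum_j\nu_jQ_{ja}.\tag{6}$$

*(a)* Let $W$ and $X$ have rows $w_j$ and $x_a$. The product $WX^\top$ is the all-ones matrix, so Sylvester's inequality gives $\operatorname{rank}W+\operatorname{rank}X\le K+1$. Hence $(v_{ja})=W\operatorname{diag}(g)X^\top$ has rank at most $\lceil K/2\rceil$, and (6) gives the upper bound. The bound $\kappa(g)\ge1$ follows from $U\ge D$.

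*(b)* Here $(v_{ja})$ has rank at most $K-z$, so $U\le(K-z)D$. For the other bound, let a superscript minus denote the first $z$ coordinates. Then $v_{ja}=1-\langle w_j^-,x_a^-\rangle$. Put
$$\bar w=\sum_j\nu_jw_j^-,\qquad c=\min_a\langle\bar w,x_a^-\rangle ,$$
so that $D=\sum_j\nu_j-c$.

Define $y_a=c\,x_a^-/\langle\bar w,x_a^-\rangle$ if $c>0$, and $y_a=0$ otherwise. Let $Q_{ja}=1-\langle w_j^-,y_a\rangle$. Since $y_a\le x_a^-$, we have $Q_{ja}\ge v_{ja}$. Also, $\sum_j\nu_jQ_{ja}=D$ for every $a$. If $c>0$, then $Q_{ja}=\langle\bar w/c-w_j^-,y_a\rangle$, so $Q$ has rank at most $z$. If $c=0$, it has rank one. In both cases (6) gives $U\le zD$.

*(d)* Let $N=N^*$, and define the tails
$$t^r_{ja}=\sum_{k\ge r}w_{j,k}x_{a,k}=1-\sum_{k<r}w_{j,k}x_{a,k}.$$
The matrix $t^r$ is nonnegative, has rank at most $r$, and decreases entrywise in $r$. Moreover, $v_{ja}=\sum_r(g_r-g_{r-1})t^r_{ja}$.

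Let $Q_{ja}$ be the contribution to $v_{ja}$ of the levels below $N$ or above $K-N$. Then $\operatorname{rank}Q\le2N$ and $Q_{ja}\le v_{ja}\le Q_{ja}+g_{K-N}t^N_{ja}$. Put $b_j=t^N_{j,a(j)}$ and $\bar b=\sum_j\nu_jb_j$. By (6),
$$U\le2ND+g_{K-N}\bar b .$$
If $\bar b=0$, we are done. Otherwise, apply Lemma 3 to $M_{jl}=t^r_{j,a(l)}$ for each $r\le N$. The same $b$, and hence the same $\mu$, works for all these $r$. Therefore
$$D\ge\sum_{j,l}\nu_j\mu_lv_{j,a(l)}\ge\sum_{r\le N}(g_r-g_{r-1})\frac{\bar b}r=S_N\bar b .$$
Since $g_{K-N}\le NS_N$, we conclude that $U\le3ND$.

**Lower bounds.** Consider a $q\times q$ table of ratings $r(j,a)$ in which the cells of each level $k$ form a possibly empty rectangle $J_k\times A_k$. Setting $w_{j,k}=\mathbf 1\{j\in J_k\}$ and $x_{a,k}=\mathbf 1\{a\in A_k\}$ gives an exact system with $v_{ja}=g_{r(j,a)}$. If the diagonal gains are positive, the weights $\nu_j=1/g_{r(j,j)}$ yield
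$$\kappa(g)\ge\frac q{1+E},\qquad E=\max_a\sum_{j\ne a}\frac{g_{r(j,a)}}{g_{r(j,j)}}.\tag{7}$$

In (a), (b) and (c), we set $r(j,a)=a$ off the diagonal. Every level will lie within one column, so its cells form a rectangle.

*(a)* Take $q=\lceil K/2\rceil$, $r(j,j)=q+j$ for $j<q$, and $r(q,q)=q$. Each diagonal entry strictly exceeds the rest of its row. For $g_r=B^{r-K}$ with $B>1$, this gives $E\le(q-1)/B$. Let $B\to\infty$.

*(b)* Take $q=\min(z,K-z)$ and $r(j,j)=K-q+j$. Then $E=0$.

*(c)* For $K\ge4$, take $q=\lfloor(K-\log_2K)/2\rfloor$ and $r(j,j)=K-q+j$. Then $E\le2^{2q-K}\le1/K$, so $\kappa(g)\ge q-1$.

*(d)* The claim is immediate if $N^*\le9$. Otherwise, put $N=N^*-1$. Minimality of $N^*$ gives $g_{K-N}>NS_N\ge g_N$, and therefore $K-N>N$. Let $L$ be the largest integer with $2^{L+1}-2\le N$. Then $q=2^L$ satisfies $N/4<q\le N$.

Index rows and columns by $\{0,1\}^L$. The pairs that first differ at position $\ell$ form $2^\ell$ rectangles, one for each length-$\ell$ prefix of the column. Give these rectangles the levels $2^\ell-1,\dots,2^{\ell+1}-2$. Give the diagonal cells the top $q$ levels, which all exceed $K-N$ and are still unused.

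Each column has $2^{L-\ell}$ cells whose first difference is at $\ell$. Hence
$$E\le\frac q{g_{K-N}}\sum_{\ell=1}^L2^{-\ell}g_{2^{\ell+1}-2}\le\frac{4qS_N}{g_{K-N}}\le\frac{4q}N .$$
For the middle inequality, expand each gain into its increments. Only increments $g_r-g_{r-1}$ with $r\le N$ occur, and each has coefficient at most $\sum_{\ell:\,2^{\ell+1}\ge r+2}2^{-\ell}\le4/r$. Now (7) gives $\kappa(g)\ge N/8\ge N^*/9$.

For linear gains, $N^*$ is the least $N$ with $K-N\le N\sum_{r\le N}1/r$. Thus $N^*\sim K/\ln K$. ∎

### A.6 Proof of Proposition 4

Both parts draw one uniformly random type for all users, and then draw the ratings independently. As in A.4, averaging gives a fixed instance.

*(a)* Put $\zeta=1/(16C)$, and use the types $w=(1-\zeta,\zeta)$ and $w=(\zeta,1-\zeta)$. A rating equals $r$ with probability $w_r$ and is then reported with probability $\zeta/w_r\ge\zeta$. The data are independent of the type. By symmetry, every unobserved rating is conditionally uniform on $\{1,2\}$. The learner's expected error is therefore at least $(1-2\zeta)/4\ge1/8$. The best constant has expected error at most $\zeta$, and $C\zeta=1/16$.

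*(b)* Let $N=\lceil16C\rceil$ and split the items into $N$ equal blocks. For $j,a\in[N]$, put
$$w_j=(N^{-2j},N^{2j},1),\qquad x_a=(N^{2a-1},N^{-2a-1},1).$$
Under type $j$, an entry in block $a$ has rating $r$ with probability $w_{j,r}x_{a,r}/\langle w_j,x_a\rangle$. Its propensity is $\beta\langle w_j,x_a\rangle/w_{j,r}$, which has the required product form. Choose $\beta$ so that the largest propensity is $N^{-2}$. The smallest is then positive and depends only on $N$.

An entry is observed with rating $r$ with probability $\beta x_{a,r}$, so the data are independent of $j$. An entry is relevant with probability $1/(1+2/N)\ge1/2$ if $a=j$, and with probability at most $1/N$ otherwise. The calculation in A.4 gives
$$\mathbb EV(\hat h)\le\frac{2/N}{1-N^{-2}}+\frac1N\le\frac4N\le\frac1{4C}.$$
Ranking block $j$ first is a rank-one rule with expected value at least $1/2$. ∎

## B Related Work

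**Ranking from Self-Selected Feedback.** Marlin and Zemel [2009] study rating-dependent selection through generative models. Schnabel et al. [2016] estimate such propensities with MCAR data. The closest positive results for ranking are those of Steck [2010] and Lim et al. [2015], which assume that the observed relevant items are a uniform sample of the relevant items. Our model lets each user report each relevant level at a different rate. Guo et al. [2025] give a minimax aggregator for an average rating under rating-dependent participation, using a known lower bound on the participation probability.

**Decisions under Partial Identification.** The constraints in Definition 1 are the shadow variable equations of d'Haultfœuille [2010]. Chen et al. [2026] use them to obtain sharp bounds on one population mean. We instead bound the loss from choosing among rankers, uniformly over all systems of such equations. Randomizing decisions to hedge against ambiguity is an established idea [Manski, 2009], as is learning against adversarial propensities [Kallus and Zhou, 2018]. The latter work uses a prescribed bound on the propensity odds, which our factor does not involve.

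**Proof Techniques.** The rank inequality behind Lemma 3 is due to Fan and Hoffman [1954]. Playing the best action of a randomly drawn type and then applying a rank bound resembles the analysis of Thompson sampling by Russo and Van Roy [2016]. The first-difference table in Theorem 3(d) is a standard rectangle partition for the equality function in communication complexity.
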